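\documentclass[a4paper,11pt]{amsart}

\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand\eps{\varepsilon}
\newcommand\R{\mathbb{R}}
\newcommand\T{\mathbb{T}}
\newcommand\C{\mathbb{C}}
\newcommand\Z{\mathbb{Z}}
\newcommand\jb[1]{\langle #1\rangle}
\newcommand\one{\mathbf{1}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\numberwithin{equation}{section}

\title[Point control at resonant and critical speeds]{The Local Controllability of the Generalized Symmetric Regularized Long Wave System by a Point Force Moving at a Resonant or Critical Speed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The generalized symmetric regularized long wave system (g-SRLW) is a model for ion acoustic waves with nonlinearity $u^p\partial_xu$, where $p\geq1$ is an integer. We control it on the torus by one point force of $L^2$ amplitude moving at a constant speed $c>0$, and study the speeds at which the spectral gap fails. States lie in $H^2\times H^1$, with density of mean zero. At the resonant speeds $c=2/n$, the linear system reaches from rest, in time $T>4\pi/c$, precisely the states for which an explicit combination of the unknowns has two additional derivatives. We prove that the nonlinearity recovers exactly one of them: one additional derivative is always necessary, and it is sufficient for small states. The control time is any $T>4\pi/c$ if $p=1$, which is the optimal threshold, and any $T>8\pi/c$ if $p\geq2$. For these times we determine, up to constants, the set reached from rest with small controls. At the critical speeds, where the linear system misses finitely many directions, the nonlinear system is locally exactly controllable without loss of regularity, in a sufficiently large time.
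\end{abstract}

\maketitle

\section{Introduction}

\subsection{Setting of the Problem}

Seyler and Fenstermacher \cite{SF} proposed the Symmetric Regularized Long Wave (SRLW) system for the velocity $u$ and the density $v$ of weakly nonlinear plasma waves. We study its generalized form on $\T=\R/2\pi\Z$, forced at one moving point:
\begin{equation}\label{lab}
\begin{cases}
\partial_tu-\partial_t\partial_x^2u+u^p\partial_xu-\partial_xv=g(t)\delta(x+ct),\\
\partial_tv-\partial_xu=0.
\end{cases}
\end{equation}
Here $p\geq1$ is an integer, $p=1$ being the SRLW system, $\delta$ is the Dirac mass, $c>0$, and the control is the real function $g\in L^2(0,T)$. We always work in the frame of the actuator. Writing $x$ for $x+ct$ and $D=\partial_t+c\partial_x$, the system becomes
\begin{equation}\label{sys}
\begin{cases}
D(u-\partial_x^2u)+u^p\partial_xu-\partial_xv=g(t)\delta(x), & x\in\T,\ t\in(0,T),\\
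Dv-\partial_xu=0, & x\in\T,\ t\in(0,T).
\end{cases}
\end{equation}

Regularized wave models respond poorly to fixed controls, because their spectra have finite limit points; see Micu \cite{Micu} for the Benjamin--Bona--Mahony (BBM) equation. Moving controls, which go back to Lions \cite{Lions}, are a remedy. Rosier and Zhang \cite{RZ} controlled the nonlinear BBM equation from a moving interval (see also \cite{CGN}), and Martin, Rosier and Rouchon \cite{MRR} controlled the structurally damped wave equation from a moving point. Cerpa and Cr\'epeau \cite{CC18} treated the improved Boussinesq equation, which has the same linear frequencies as \eqref{lab}, with moving distributed controls and a condition on the speed.

The closest work is that of Gallego and Montes \cite{GM}. They prove local exact controllability of the g-SRLW system with a moving distributed control, and they consider the linear part of \eqref{lab}. Both arguments use a biorthogonal family constructed under the assumption $|c|>2$. We know of no result for the nonlinear system \eqref{lab}, and of none for its linear part when $c\leq2$.

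For a point control, the value $2$ has a mechanical meaning. Short SRLW waves hardly propagate, and they behave like oscillators of frequency one placed at the points of $\T$. The actuator kicks each oscillator once per lap, at intervals
\[
\tau=2\pi/c .
\]
Two kicks normally suffice to steer an oscillator. But if $c=2/n$, then $\tau=n\pi$ and all the kicks act along the same line of its rotating phase plane. Half of the short waves are then accessible only through lower order terms, and the nonlinearity is one of these terms. This suggests the following questions.

\vglue 0.2cm
\emph{\textbf{Problem $\mathcal A$:} Let $c=2/n$. Which small states can be reached by \eqref{sys}? Must they be as regular as those reached by the linear system?}

\vglue 0.2cm
\emph{\textbf{Problem $\mathcal B$:} At certain other speeds two eigenvalues coincide. Does the nonlinearity restore the directions missed by the linear system?}

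\vglue 0.2cm
\emph{\textbf{Problem $\mathcal C$:} Does the actuator need two laps, even when large controls are allowed?}
\vglue 0.2cm

\subsection{Main Results and Notations}

Let $u_k$ denote the Fourier coefficients of $u$ and let $\jb k=\sqrt{1+k^2}$. The mean of $v$ is conserved and does not enter the equations, so we take it to be zero. Thus $X^s$ is the space of real pairs $U=(u,v)\in H^s(\T)\times H^{s-1}(\T)$ with $\int_\T v=0$, with norm
\[
\|U\|_{X^s}^2=\sum_{k\in\Z}\left(\jb k^{2s}|u_k|^2+\jb k^{2s-2}|v_k|^2\right).
\]
The natural space for $L^2$ controls is $X=X^2$. By the \emph{linear system} we mean \eqref{sys} without the term $u^p\partial_xu$. Its frequencies are
\begin{equation}\label{freq}
\mu_0=0,\qquad \mu_k^\pm=ck\pm\omega_k\quad(k\neq0),\qquad \omega_k=k/\jb k .
\end{equation}

\begin{definition}
The speed $c$ is \emph{resonant} if $c=2/n$ for an integer $n\geq1$. It is \emph{critical} if two of the frequencies \eqref{freq} coincide, and \emph{regular} if it is neither resonant nor critical. System \eqref{sys} is \emph{locally exactly controllable} in a space $Y\subset X$ in time $T$ if, for all $U_0,U_T$ in some neighborhood of $0$ in $Y$, there is $g\in L^2(0,T)$ such that the solution with $U(0)=U_0$ satisfies $U(T)=U_T$.
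\end{definition}

We will see that no resonant speed is critical and that every $c>2$ is regular. The critical speeds form a countable set, which contains $1/\jb k$ and $\omega_k+\omega_{k+1}$ for all $k\geq1$.

For $U\in X$ we define a function on $\R$ by
\[
\beta(U)=(u-\partial_x^2u)\sin\frac xc+\partial_xv\,\cos\frac xc .
\]
When $c=2/n$ it satisfies $\beta(U)(x+2\pi)=(-1)^n\beta(U)(x)$, and we introduce, for $j=1,2$, the Hilbert spaces
\[
Y^j=\{U\in X:\ \beta(U)\in H^j_{\rm loc}(\R)\},\qquad
\|U\|_{Y^j}^2=\|U\|_X^2+\|\partial_x^j\beta(U)\|_{L^2(0,2\pi)}^2 .
\]
Note that $X^s\subset Y^j$ if and only if $s\geq2+j$. We begin with the linear system.

\begin{theorem}\label{thmlin}
Let $T>4\pi/c$. The set of states that the linear system reaches from rest in time $T$, with controls in $L^2(0,T)$, is
\begin{enumerate}
\item[(a)] the space $X$, if $c$ is regular;
\item[(b)] a closed subspace of $X$ of finite positive codimension, if $c$ is critical;
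\item[(c)] the space $Y^2$, if $c$ is resonant.
\end{enumerate}
\end{theorem}

For $c>2$, part (a) corresponds to \cite[Theorem 1.3]{GM}. That theorem is stated in $H^{-1}\times L^2$. This space has to be replaced by $X$, since an $L^2$ control cannot drive a solution out of $X$.

\subsubsection{\textbf{Resonant Case}}

Our main result concerns Problem $\mathcal A$. For $\eps>0$ put
\[
\mathcal B_\eps=\left\{y_2+y_1:\ \|y_2\|_{Y^2}\leq\eps,\ \ \|y_1\|_{Y^1}\leq\eps^{p+1}\right\}.
\]

\begin{theorem}\label{thmres}
Let $c=2/n$. For every $T>0$ and $g\in L^2(0,T)$, a solution of \eqref{sys} that starts in $Y^1$ remains in $Y^1$. Suppose moreover that
\begin{equation}\label{time}
T>4\pi/c\ \text{ if }p=1,\qquad T>8\pi/c\ \text{ if }p\geq2 .
\end{equation}
Then there are $C,\eps_0>0$ such that, for $0<\eps\leq\eps_0$:
\begin{enumerate}
\item[(a)] every state reached from rest in time $T$ with $\|g\|_{L^2}\leq\eps$ belongs to $C\mathcal B_\eps$;
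\item[(b)] any $U_0\in C^{-1}\mathcal B_\eps$ can be steered to any $U_T\in C^{-1}\mathcal B_\eps$ in time $T$ with $\|g\|_{L^2}\leq\eps$.
\end{enumerate}
In particular, under \eqref{time}, system \eqref{sys} is locally exactly controllable in $Y^1$.
\end{theorem}

So, at a resonant speed and under \eqref{time}, all small states of $X^s$ are reachable from rest if and only if $s\geq4$ for the linear system, and if and only if $s\geq3$ for the nonlinear one. The nonlinearity recovers exactly one derivative, whatever the value of $p$. The cost of reaching a small ball of radius $r$ in $Y^1$ is of order $r^{1/(p+1)}$; see Remark \ref{cost}.

The proof follows Coron's return method \cite{Cbook}: we linearize along a small trajectory that goes from rest to rest. It is known that a nonlinearity can recover infinitely many directions. See Coron \cite{Ctank} for a water tank, Beauchard \cite{B} for a Schr\"odinger equation, and Beauchard and Marbach \cite{BM} for parabolic equations. Here the linear reachable space is already dense, and it is its regularity that changes. The linearized problem reduces to a singularly perturbed first order equation on a circle. The optimal time for $p=1$ comes from the monodromy of the dispersion relation.

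\subsubsection{\textbf{Nonresonant Case}}

The answer to Problem $\mathcal B$ is positive in large time.

\begin{theorem}\label{thmcrit}
If $c$ is regular, then \eqref{sys} is locally exactly controllable in $X$ in every time $T>4\pi/c$. If $c$ is critical, it is locally exactly controllable in $X$ in every sufficiently large time.
\end{theorem}

The critical speeds are analogous to Rosier's critical lengths for the Korteweg--de Vries equation \cite{R}, where the missing directions are recovered by power series expansions \cite{CoC,CC09}. We pass instead through a small constant state, in the spirit of \cite{Ctank}. This avoids any need to know the multiplicities of the nonzero eigenvalues.

\subsubsection{\textbf{Minimal Time}}

Finally, we answer Problem $\mathcal C$.

\begin{theorem}\label{thmlack}
Let $c>0$ and $T<4\pi/c$. There is $U_*\in X^3$ such that no control in $L^2(0,T)$ steers \eqref{sys} from rest to a nonzero multiple of $U_*$.
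\end{theorem}

Hence the threshold $4\pi/c$ is optimal at the regular speeds, and at the resonant speeds when $p=1$. We do not determine the optimal time at the critical speeds, nor at the resonant speeds when $p\geq2$.

Section 2 deals with well-posedness and the linear system. Theorem \ref{thmres} is proved in Section 3, and Theorems \ref{thmcrit} and \ref{thmlack} in Section 4.

\section{Exact Controllability of the Linear System}

\subsection{\bf Well-posedness}

Let $\Lambda=(1-\partial_x^2)^{-1}$ and $F(u)=u^{p+1}/(p+1)$. System \eqref{sys} reads $\partial_tU=AU-G(U)+gB$, where
\[
AU=(-c\partial_xu+\Lambda\partial_xv,\ \partial_xu-c\partial_xv),\qquad G(U)=(\Lambda\partial_xF(u),0),\qquad B=(\Lambda\delta,0).
\]
We use as coordinates the mean $z_0$ of $u$ and $z_k^\pm=\jb k^2u_k\mp\jb kv_k$ for $k\neq0$. Then $\|U\|_X^2=|z_0|^2+\frac12\sum|z_k^\pm|^2$, and the system becomes
\begin{equation}\label{modes}
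\dot z_0=\frac g{2\pi},\qquad \dot z_k^\pm=-i\mu_k^\pm z_k^\pm-ikF(u)_k+\frac g{2\pi}.
\end{equation}
In particular, $A$ generates a unitary group $S(t)$ on every $X^s$.

We need two known results on exponentials.
\begin{itemize}
\item[(I1)] (Ingham \cite{I}.) If real numbers $\mu_j$ satisfy $|\mu_j-\mu_l|\geq\gamma>0$ for $j\neq l$, and $T=4\pi/\gamma$, then, with an absolute constant $C$,
\[
C^{-1}T\sum|a_j|^2\leq\int_0^T\Bigl|\sum a_je^{i\mu_jt}\Bigr|^2dt\leq CT\sum|a_j|^2 .
\]
\item[(I2)] (\cite{AI,BKL}; see also \cite[Chapter 9]{KL}.) Consider a set of distinct real numbers of upper uniform density $D^+$, divided into singletons $\{\mu\}$ and pairs $\{\mu,\mu'\}$. Assume that the distances between different groups are bounded below and that the diameters of the pairs tend to zero. If $T>2\pi D^+$, then the functions $e^{i\mu t}$, one for each group, together with the functions $(e^{i\mu t}-e^{i\mu't})/(\mu-\mu')$, one for each pair, form a Riesz sequence in $L^2(0,T)$.
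\end{itemize}

The family \eqref{freq} is a finite union of separated sequences. By the upper bound in (I1) and duality, the solution of the linear system starting from rest belongs to $C([0,T];X)$ and depends boundedly on $g\in L^2(0,T)$. We denote its first component by $w_g$ and its value at time $T$ by $Lg$. We also introduce the bounded operator
\[
\mathcal N:C([0,T];H^2(\T))\to X^3,\qquad \mathcal Nf=-\int_0^TS(T-t)(\Lambda\partial_xf(t),0)\,dt .
\]

\begin{lemma}\label{wp}
For $T>0$, $U_0\in X$ and $g\in L^2(0,T)$, system \eqref{sys} has a unique solution $U\in C([0,T];X)$ with $U(0)=U_0$. It is a $C^1$ function of $(U_0,g)$, and
\begin{equation}\label{endpoint}
U(T)=S(T)U_0+Lg+\mathcal NF(u).
\end{equation}
If $\|U_0\|_X+\|g\|_{L^2}\leq\eps$ with $\eps$ small, then $\|\mathcal NF(u)\|_{X^3}\leq C\eps^{p+1}$.
\end{lemma}

\begin{proof}
The map $G$ is a continuous polynomial on $X$. The contraction principle and the implicit function theorem, applied to Duhamel's formula, give local existence, uniqueness and $C^1$ dependence. Since $B\in X^1$, the solution is $H^1$ in time with values in $X^1$, and
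\[
\frac12\frac d{dt}\int_\T\left(u^2+(\partial_xu)^2+v^2\right)dx=g(t)u(0,t).
\]
So $U$ is bounded in $X^1$. As $\|G(U)\|_X\leq C\|U\|_{X^1}^{p+1}$, it is bounded in $X$ and exists on $[0,T]$. For small data $\|U\|_{C([0,T];X)}\leq C\eps$, which gives the last assertion.
\end{proof}

The next lemma makes precise the picture of kicked oscillators.

\begin{lemma}\label{char}
Let $U\in C([0,T];X)$ solve \eqref{sys} with $u^p\partial_xu$ replaced by $\partial_xf$, where $f\in C([0,T];H^2(\T))$ is real. Then $Z=u-\partial_x^2u+i\partial_xv$ satisfies
\begin{multline}\label{Z}
Z(x,t)=e^{-it}Z(x-ct,0)+\frac1c\sum_{\substack{0<s<t\\ s\in t-x/c+\tau\Z}}g(s)e^{-i(t-s)}\\
+\int_0^te^{-i(t-t')}(iu-\partial_xf)(x-c(t-t'),t')\,dt' .
\end{multline}
If $c=2/n$, then
\begin{multline}\label{beta}
\beta(U(T))(c(T-s))=\beta(U(0))(-cs)\\
+\int_0^T\bigl[u(c(t-s),t)\cos(t-s)-\partial_xf(c(t-s),t)\sin(t-s)\bigr]dt .
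\end{multline}
\end{lemma}

\begin{proof}
The equations give $DZ=-iZ+iu-\partial_xf+g\delta$, and \eqref{Z} is Duhamel's formula for this transport equation. Next, $\beta(U)=\im(e^{ix/c}Z)$. If $\tau=n\pi$, then $e^{ix/c}e^{-i(t-s)}=\pm1$ for every term of the sum. So the sum does not contribute to $\beta(U)$, and \eqref{beta} follows.
\end{proof}

Let $c=2/n$. The integral in \eqref{beta} belongs to $H^1_{\rm loc}$, and to $H^2_{\rm loc}$ if $f=0$. Taking $f=F(u)$ proves the first assertion of Theorem \ref{thmres}. Taking $f=0$ shows that $S(T)$ is bounded on $Y^1$ and on $Y^2$, and that $L:L^2(0,T)\to Y^2$ is bounded.

\subsection{\bf Spectral Analysis}

Since $\mu_k^+\neq\mu_k^-$, a coincidence of frequencies means that $c(k-l)=\pm\omega_k\pm\omega_l$ for some integers $k\neq l$. This forces $c<2$. For $k\neq0$, the number $\omega_k$ is a rational multiple of the square root of a squarefree integer larger than one. Hence $\pm\omega_k\pm\omega_l$ is zero or irrational, and every critical speed is irrational.

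As $|k|\to\infty$, the two frequencies $\mu_k^\pm$ approach the two numbers $ck\pm1$. Thus $D^+=2/c$. If $c$ is not resonant, the lattices $c\Z+1$ and $c\Z-1$ are disjoint. There are then only finitely many coincidences, and the set of distinct frequencies is separated.

If $c=2/n$, all the frequencies are distinct. All but finitely many of them belong to the pairs $\{\mu_k^+,\mu_{k+n}^-\}$, with $k$ large and positive, or to the opposite pairs. These pairs are separated from one another, and
\begin{equation}\label{gap}
\mu_{k+n}^--\mu_k^+=2-\omega_k-\omega_{k+n}\sim k^{-2}\qquad(k\to+\infty).
\end{equation}

\subsection*{\bf Proof of Theorem \ref{thmlin}}

By \eqref{modes}, a coordinate of $Lg$ with frequency $\mu$ is equal to $\frac1{2\pi}\int_0^Tg(T-t)e^{-i\mu t}dt$. The moments of $L^2$ functions against a Riesz sequence fill $\ell^2$. If a complex control reaches a real state, so does its real part. For nonresonant $c$, (I2) therefore gives
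\begin{equation}\label{range}
\operatorname{Ran}L=\{U\in X:\ \text{coordinates with equal frequencies are equal}\}.
\end{equation}
This proves (a) and (b).

Let $c=2/n$. By (I2), \eqref{gap} and the relation $z_{-k}^\pm=\overline{z_k^\pm}$, the range of $L$ consists of the $U\in X$ such that
\begin{equation}\label{pairs}
\sum_{k\geq1}k^4|z_k^+-z_{k+n}^-|^2<\infty .
\end{equation}
For $k\geq1$, the $k$-th Fourier coefficient of $2ie^{-inx/2}\beta(U)=Z-e^{-inx}\overline Z$ is
\[
\jb k^2u_k-kv_k-\jb{k+n}^2u_{k+n}-(k+n)v_{k+n}=z_k^+-z_{k+n}^-+O\Bigl(\frac{|v_k|+|v_{k+n}|}k\Bigr).
\]
Since $\beta(U)$ is real, the coefficient of index $-k-n$ has the same modulus. Since $v\in H^1$, condition \eqref{pairs} is equivalent to $U\in Y^2$. \hfill$\square$

\section{Local Exact Controllability at the Resonant Speeds}

In this section $c=2/n$, so that $\tau=n\pi$.

\subsection{\bf Return Trajectories}

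To a control $\bar g$ we associate $\bar u=w_{\bar g}$ and the function
\begin{equation}\label{J}
J(s)=\int_0^\tau\bar u(c\sigma,s+\sigma)^p\sin2\sigma\,d\sigma .
\end{equation}
It measures how much $\bar u$ couples the two phases of the oscillator kicked at time $s$, during the following lap. We call $\bar g$ \emph{admissible} if $L\bar g=0$ and there is an open interval $I\subset(0,T-\tau)$ such that $J\in C^1(\overline I)$ and
\begin{equation}\label{cover}
\{s\in I:\ J(s)\neq0\}+\tau\Z=\R .
\end{equation}
Nonzero multiples of an admissible control are admissible. So is its extension by zero to a longer time interval.

\begin{lemma}\label{four}
For every $p\geq1$ and $T>4\tau$ there is an admissible control.
\end{lemma}

\begin{proof}
Take $\bar g=e^{\lambda t}$ on $(0,T/2)$, with $\lambda>0$ large. The state reached at time $T/2$ belongs to $Y^2$, which is invariant under $S(T/2)$. By Theorem \ref{thmlin} we can choose $\bar g$ on $(T/2,T)$ so that $L\bar g=0$. Put $I=(0,T/2-\tau)$, an interval longer than $\tau$. Since $\bar u\in C^1([0,T/2];H^1)$, we have $J\in C^1(\overline I)$.

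For $t\leq T/2$, a coordinate $z$ of frequency $\mu$ satisfies
\[
2\pi\lambda e^{-\lambda t}z(t)=\frac\lambda{\lambda+i\mu}\bigl(1-e^{-(\lambda+i\mu)t}\bigr).
\]
This is bounded by $2$ and tends to $1$ as $\lambda\to\infty$, uniformly for $t\geq\pi/2$. Recall that $\bar u_k=(z_k^++z_k^-)/(2\jb k^2)$. So $\lambda e^{-\lambda t}\bar u$ is bounded on $\T\times[0,T/2]$. It converges uniformly on $\T\times[\pi/2,T/2]$ to the positive function $\Lambda\delta$.

Now $\sin2\sigma<0$ on $(\tau-\pi/2,\tau)$, and $\tau-\pi/2\geq\pi/2$. For large $\lambda$ and all $s\in I$ we obtain
\[
\lambda^pe^{-p\lambda s}J(s)\leq Ce^{p\lambda(\tau-\pi/2)}-C^{-1}e^{p\lambda(\tau-\pi/4)}<0 .\qedhere
\]
\end{proof}

When $T$ is close to $2\tau$, there is much less freedom in the choice of $\bar g$. We parametrize controls in $\ker L$ by the Paley--Wiener theorem, a tool used for a related purpose in \cite{R}.

\begin{lemma}\label{two}
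For $p=1$ and every $T>2\tau$ there is an admissible control.
\end{lemma}

\begin{proof}
We may assume that $T=2\tau+\ell$ with $0<\ell<\tau$, and we take $I=(0,\tau+\ell)$. We write $\widehat f(\lambda)=\int_\R e^{-\lambda t}f(t)\,dt$.

\smallskip
\emph{Step 1. A family of controls in $\ker L$.} Let $\zeta_1,\dots,\zeta_4$ be the roots in $\zeta$ of
\[
P(\zeta,\lambda)=(1-\zeta^2)(\lambda+c\zeta)^2-\zeta^2 .
\]
Put $\nu_j=\lambda+c\zeta_j$, $E_j=e^{2\pi\zeta_j}$ and $q=e^{-\lambda\tau}$, so that $E_j/q=e^{\nu_j\tau}$. By the implicit function theorem in the variable $1/\lambda$, the roots are simple and holomorphic for $|\lambda|\geq R$, with $R$ large, and
\[
\zeta_{1,2}=\pm1+O(\lambda^{-2}),\qquad \nu_{3,4}=\pm i+O(\lambda^{-2}).
\]
Thus $E_1$, $E_2$, $E_3/q$ and $E_4/q$ are holomorphic at infinity, with
\begin{equation}\label{E}
E_{1,2}=e^{\pm2\pi}+O(\lambda^{-2}),\qquad E_{3,4}/q=(-1)^n+O(\lambda^{-2}).
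\end{equation}

The function $\Delta=\prod_j(1-E_j)$ is entire, since it is symmetric in the roots and the leading coefficient of $P$ is constant. It is real on $\R$, and $|\Delta|\leq C(1+|q|)^2$. It vanishes at $\lambda=-i\mu$ for every frequency $\mu$, because one of the roots then belongs to $i\Z$. By the Paley--Wiener theorem, for each real $\phi\in C_c^\infty(0,\ell)$ there is a real $\bar g\in C_c^\infty(0,T)$ with $\widehat{\bar g}=\Delta\widehat\phi$. It satisfies $L\bar g=0$.

\smallskip
\emph{Step 2. A formula for $J$.} Extend $\bar u$ by zero for $t\notin(0,T)$. Then \eqref{J} defines a compactly supported function on $\R$. For $\re\lambda$ large and $0<x<2\pi$, partial fractions give
\[
\widehat{\bar u}(x,\lambda)=\frac{\widehat{\bar g}}{2\pi}\sum_{k\in\Z}\frac{\lambda+ick}{P(ik,\lambda)}e^{ikx}
=\widehat{\bar g}\sum_{j=1}^4\frac{\nu_j}{\partial_\zeta P(\zeta_j,\lambda)}\,\frac{e^{\zeta_jx}}{1-E_j}.
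\]
Since $\int_0^\tau e^{\nu\sigma}\sin2\sigma\,d\sigma=2(1-e^{\nu\tau})/(\nu^2+4)$, we find $\widehat J=\Theta\widehat\phi$, where
\begin{equation}\label{Theta}
\Theta=\sum_{j=1}^4\gamma_j\Bigl(1-\frac{E_j}q\Bigr)\prod_{l\neq j}(1-E_l),\qquad
\gamma_j=\frac{2\nu_j}{(\nu_j^2+4)\,\partial_\zeta P(\zeta_j,\lambda)} .
\end{equation}
From $\partial_\zeta P(\zeta_j,\lambda)=-2\zeta_j(1+\nu_j^2)+2c(1-\zeta_j^2)\nu_j$ we get
\begin{equation}\label{gamma}
\gamma_{1,2}=\mp(\lambda\pm c)^{-3}+O(\lambda^{-5}),\qquad \gamma_{3,4}=-\frac c{3\lambda^2}+O(\lambda^{-3}).
\end{equation}
In particular $\gamma_1+\gamma_2\sim6c\lambda^{-4}$.

Write $E_j=q\,(E_j/q)$ for $j=3,4$ and expand \eqref{Theta}. This gives $\Theta=\sum_{l=-1}^2q^l\Theta_l$, where each $\Theta_l$ is holomorphic for $|\lambda|\geq R$ and vanishes at infinity. Therefore $J=\theta*\phi$, with
\[
\theta(s)=\sum_{l=-1}^2 1_{\{s>l\tau\}}\frac1{2\pi i}\oint_{|\lambda|=R}e^{\lambda(s-l\tau)}\Theta_l(\lambda)\,d\lambda .
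\]
The function $\theta$ is analytic away from $-\tau,0,\tau,2\tau$. As $J$ is real and vanishes on $(T,\infty)$ for every $\phi$, the function $\theta$ is real and supported in $[-\tau,2\tau]$. Hence $\widehat\theta=\Theta$ for all $|\lambda|\geq R$. For $0<s<\tau$ we have $\theta(s)=\frac1{2\pi i}\oint e^{\lambda s}\Xi(\lambda)\,d\lambda$, where $\Xi=\Theta_{-1}/q+\Theta_0$. Explicitly,
\begin{equation}\label{Xi}
\begin{split}
\Xi={}&\sum_{j=1,2}\gamma_j(1-E_{3-j})\Bigl[1+\frac{E_j}q(E_3+E_4-1)\Bigr]\\
&+(1-E_1)(1-E_2)\sum_{j=3,4}\gamma_j\Bigl(1-\frac{E_j}q\Bigr).
\end{split}
\end{equation}

\smallskip
\emph{Step 3. The function $\Xi$ has no meromorphic extension to $\C$.} In the variables $\zeta$ and $\nu=\lambda+c\zeta$, we have $P=(1-\zeta^2)\nu^2-\zeta^2$. This polynomial is irreducible, since $1-\zeta^2$ and $\zeta^2$ are coprime and their quotient is not a square in $\C(\zeta)$. So analytic continuation in $\lambda$ permutes the four roots transitively.

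Choose a loop that carries $\zeta_1$ to $\zeta_3$ and avoids the finitely many singularities of the $\zeta_j$ and $\gamma_j$. It carries $\Xi$ to the function $\Xi^*$ given by \eqref{Xi} with permuted roots. If $\Xi$ were meromorphic on $\C$, we would have $\Xi^*=\Xi$.

Let $\lambda\to-\infty$ along the real axis. Then $q$ grows exponentially and $\Xi\to0$. We evaluate $\Xi^*$ by \eqref{E} and \eqref{gamma}. If the positions $1,2$ in \eqref{Xi} are occupied by $\zeta_3,\zeta_4$, the first line is $O(q)$, and
\[
\Xi^*\sim6c\lambda^{-4}q^2 .
\]
Otherwise, since \eqref{Xi} is symmetric in the positions $3,4$, we may assume that $\zeta_3,\zeta_4$ occupy the positions $1,3$. The terms $j=2,4$ are then $O(\lambda^{-3}q)$, and the terms $j=1,3$ give
\[
\Xi^*\sim-\frac c{3\lambda^2}\,(1-e^{\pm2\pi})\bigl(2-(-1)^n\bigr)q .
\]
In both cases $\Xi^*$ is unbounded, so $\Xi^*\neq\Xi$.

\smallskip
\emph{Step 4. The functions $\theta*\phi$ are dense in $C([\ell,\tau])$.} Suppose that a nonzero measure $m$ on $[\ell,\tau]$ annihilates them, and put $M(\lambda)=\int e^{\lambda s}dm(s)$. Then
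\[
\oint_{|\lambda|=R}e^{-\lambda a}M(\lambda)\Xi(\lambda)\,d\lambda=0
\]
for $0<a<\ell$, hence for all $a\in\C$. Differentiating at $a=0$ shows that the Laurent series of $M\Xi$ has no negative powers. Thus $M\Xi$ extends to an entire function. Since $M$ is entire and $M\not\equiv0$, this contradicts Step 3.

In particular $\theta\not\equiv0$ on $(0,\tau)$. Also, there are $\phi_0$ and $0<d<\ell/2$ such that $\theta*\phi_0>0$ on $[\ell-d,\tau+d]$.

\smallskip
\emph{Step 5. For $0<s<\ell$, the map $\phi\mapsto(J(s),J(s+\tau))$ is onto $\R^2$.} Otherwise $\theta(t)$ and $\theta(t+\tau)$ satisfy a nontrivial real linear relation for $t\in(s-\ell,s)$. This interval contains $0$, so by analyticity the relation holds almost everywhere on $(-\tau,\tau)$. As $\theta\not\equiv0$ on $(0,\tau)$, it has the form $\theta(t+\tau)=\rho\,\theta(t)$ with $\rho\in\R\setminus\{0\}$. Hence
\[
\Theta(\lambda)=(1+\rho q+\rho^2q^2)\int_{-\tau}^0e^{-\lambda t}\theta(t)\,dt .
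\]
So $\Theta$ vanishes along a sequence $|\lambda|\to\infty$ on which $q$ has the nonreal value $e^{2\pi i/3}/\rho$. But along this sequence \eqref{E}--\eqref{gamma} give
\begin{align*}
\lambda^2\Theta&\to-\tfrac{4c}3(1-e^{2\pi})(1-e^{-2\pi})(1+q)&&\text{if $n$ is odd},\\
\lambda^3\Theta&\to2\sinh(2\pi)\,(1-q)^3/q&&\text{if $n$ is even}.
\end{align*}
Neither limit is zero, a contradiction.

\smallskip
\emph{Step 6. Choice of $\phi$.} By compactness, there is a finite-dimensional space $\mathcal F\subset C_c^\infty(0,\ell)$, containing $\phi_0$, on which the map of Step 5 is onto for all $s$ in a neighborhood of $[d,\ell-d]$. For such $s$, the pairs $(s,\phi)$ with $J(s)=J(s+\tau)=0$ form a smooth manifold of dimension $\dim\mathcal F-1$. Its projection on $\mathcal F$ has measure zero.

Take $\phi\in\mathcal F$ outside this projection and close to $\phi_0$. Then $J>0$ on $[\ell-d,\tau+d]$, and $(J(s),J(s+\tau))\neq(0,0)$ for $s\in[d,\ell-d]$. This gives \eqref{cover}.
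\end{proof}

\subsection{\bf Controllability of the Linearized System}

From now on $T$ satisfies \eqref{time}. We fix an admissible control with $\|\bar g\|_{L^2}\leq1/2$, and a bounded right inverse $L^{-1}:Y^2\to L^2(0,T)$ of $L$. Define
\[
K:L^2(0,T)\to X^3\subset Y^1,\qquad Kh=\mathcal N(\bar u^pw_h).
\]
To leading orders, the differential of \eqref{endpoint} at $g=\eps\bar g$ is $L+\eta K$, with $\eta=\eps^p$. For $0<\eta\leq1$ we use on $Y^1$ the equivalent norm
\[
\|y\|_\eta=\inf\left\{\|y_2\|_{Y^2}+\|y_1\|_{Y^1}:\ y=y_2+\eta y_1\right\}.
\]
With $C$ independent of $\eta$, we have
\begin{equation}\label{norms}
\|y\|_{Y^1}\leq C\|y\|_\eta,\qquad \|S(T)y\|_\eta\leq C\|y\|_\eta,\qquad \|\eta y\|_\eta\leq\|y\|_{Y^1}.
\end{equation}

Let $\mathcal H^j$ be the space of real $f\in H^j_{\rm loc}(\R)$ with $f(s+\tau)=(-1)^nf(s)$, with the norm of $H^j(0,\tau)$. Put $b(U)(s)=\beta(U)(c(T-s))$. The map $b:Y^j\to\mathcal H^j$ has a bounded right inverse $Q$, the same for $j=1,2$. Indeed, given $\beta$, take the state with
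\[
u-\partial_x^2u+i\partial_xv=e^{-ix/c}\bigl(\alpha\sin(x/c)+i\beta\bigr),
\]
where the real constant $\alpha$ is chosen so that the imaginary part has mean zero.

Since $y-Qb(y)\in Y^2$ for every $y\in Y^1$, the space $Y^2$ is dense in $Y^1$. As $\|\eta y\|_\eta\leq\eta\|y'\|_{Y^2}+\|y-y'\|_{Y^1}$ for $y'\in Y^2$, it follows that
\begin{equation}\label{compact}
\|\eta y\|_\eta\to0\ \text{ as }\eta\to0,\ \text{ uniformly on compact subsets of }Y^1 .
\end{equation}

\begin{proposition}\label{key}
There is $C_0$ such that, for all small $\eta>0$, the operator $L+\eta K:L^2(0,T)\to Y^1$ has a linear right inverse $\Phi_\eta$ with $\|\Phi_\eta y\|_{L^2}\leq C_0\|y\|_\eta$.
\end{proposition}

\begin{proof}
\emph{Step 1. Controls that excite each oscillator for one lap.} For $a\in L^2(I)$, extended by zero, put
\[
h_a(t)=c\bigl(a(t)-(-1)^na(t-\tau)\bigr),\qquad \Sigma a(s)=\sum_{j\in\Z}(-1)^{nj}a(s+j\tau).
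\]
Then $h_a\in L^2(0,T)$ and $\Sigma a\in\mathcal H^0$. Consider the solution of the linear system starting from rest with control $h_a$, and write $w=w_{h_a}$. The sum in \eqref{Z} telescopes, so that
\begin{equation}\label{lap}
Z(x,t)=a(t-x/c)e^{-ix/c}+\widetilde Z(x,t),\qquad 0<x<2\pi,
\end{equation}
where $a\mapsto\widetilde Z$ is bounded into $C([0,T];H^2(\T))$. The first term vanishes at $t=T$. Thus $a\mapsto Lh_a$ is bounded into $X^4$, hence compact into $X$.

We claim that
\begin{equation}\label{principal}
b(Lh_a)''=-\pi c\,\Sigma a+\mathcal C_1a,\qquad b(Kh_a)'=-\frac c2\,\Sigma(Ja)+\mathcal C_2a,
\end{equation}
where $\mathcal C_1,\mathcal C_2:L^2(I)\to\mathcal H^0$ are compact. To see this, differentiate \eqref{beta} in $s$, twice with $f=0$ and once with $f=\bar u^pw$. The terms containing $\partial_x^2w$ are, respectively,
\begin{equation}\label{top}
c^2\int_0^T\partial_x^2w(c(t-s),t)\cos(t-s)\,dt,\qquad c\int_0^T(\bar u^p\partial_x^2w)(c(t-s),t)\sin(t-s)\,dt .
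\end{equation}
All the other terms are bounded from $L^2(I)$ into $\mathcal H^1$, except the one containing $w\,\partial_x^2(\bar u^p)$. That term is also compact. Indeed, if $a\rightharpoonup0$, then $\|w(t)\|_{L^\infty}$ stays bounded and tends to zero for each $t$, and dominated convergence applies.

Next, $\partial_x^2w=w-\re Z$. By \eqref{lap}, for $t=s+j\tau+\sigma$ with $0<\sigma<\tau$, we may replace $\partial_x^2w$ in \eqref{top} by $-a(s+j\tau)\cos\sigma$, with an error bounded into $\mathcal H^1$. Integration in $\sigma$ gives \eqref{principal}.

\smallskip
\emph{Step 2. The reduced equation.} We show that, for small $\eta$ and every $f\in\mathcal H^0$, there is $a\in L^2(I)$ with
\begin{equation}\label{reduced}
2\pi\Sigma a+\eta\bigl(\Sigma(Ja)\bigr)'=\eta f',\qquad \|a\|_{L^2(I)}\leq C\|f\|_{\mathcal H^0},
\end{equation}
where $C$ does not depend on $\eta$. For $\psi\in\mathcal H^1$ put $\mathcal P\psi=2\pi\psi-\eta J\psi'$ on $I$. The equation means that
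\[
\int_Ia\,\mathcal P\psi\,ds=-\eta\int_0^\tau f\psi'\,ds\qquad\text{for all }\psi\in\mathcal H^1 .
\]
By the Riesz representation theorem, it suffices to prove that
\begin{equation}\label{dual}
\eta\|\psi'\|_{\mathcal H^0}\leq C\|\mathcal P\psi\|_{L^2(I)} .
\end{equation}
By \eqref{cover}, there is $\chi\in C_c^\infty(I)$ with $\sum_j\chi(\cdot+j\tau)=1$. For small $\eta$,
\[
\int_I\chi\psi\,\mathcal P\psi\,ds=2\pi\|\psi\|_{\mathcal H^0}^2+\frac\eta2\int_I(\chi J)'\psi^2ds\geq\pi\|\psi\|_{\mathcal H^0}^2 .
\]
So $\|\psi\|_{\mathcal H^0}\leq C\|\mathcal P\psi\|_{L^2(I)}$, and therefore $\eta\|J\psi'\|_{L^2(I)}\leq C\|\mathcal P\psi\|_{L^2(I)}$. The periodic function $\sum_j(1_IJ^2)(\cdot+j\tau)$ is lower semicontinuous, and positive by \eqref{cover}. It thus has a positive minimum, and \eqref{dual} follows.

\smallskip
\emph{Step 3. An approximate inverse.} Let $\|y\|_{Y^1}\leq1$. Solve \eqref{reduced} with $f=-\frac2cb(y)'$, and set $\mathcal E=(L+\eta K)h_a-\eta y$. By \eqref{principal},
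\[
b(\mathcal E)''=\mathcal C_1a+\eta(\mathcal C_2a)' .
\]
Define $\mathcal E_1=Q(\partial_s^2-1)^{-1}\partial_s\mathcal C_2a$ and $\mathcal E_2=\mathcal E-\eta\mathcal E_1$. Then $\mathcal E_1$ stays in a fixed compact subset of $Y^1$. Moreover,
\[
\|\mathcal E-Lh_a\|_X+\|\mathcal E_2-Lh_a\|_X\leq C\eta,\qquad (\partial_s^2-1)b(\mathcal E_2)=\mathcal C_1a-b(\mathcal E).
\]
Hence $\mathcal E_2$ is bounded in $Y^2$. By Step 1, it is relatively compact in $Y^2$ along any sequence of pairs $(\eta,y)$ with $\eta\to0$.

The control $h[y]=h_a-L^{-1}\mathcal E_2$ satisfies $\|h[y]\|_{L^2}\leq C$ and
\[
(L+\eta K)h[y]-\eta y=\eta\bigl(\mathcal E_1-KL^{-1}\mathcal E_2\bigr).
\]
The expression in parentheses is relatively compact in $Y^1$ along any such sequence. By \eqref{compact} and homogeneity, there is $\kappa(\eta)\to0$ such that, for all $y\in Y^1$,
\[
\|h[y]\|_{L^2}\leq C\|y\|_{Y^1},\qquad \|(L+\eta K)h[y]-\eta y\|_\eta\leq\kappa(\eta)\|y\|_{Y^1}.
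\]

\smallskip
\emph{Step 4. Conclusion.} Write $y\in Y^1$ as $y_2+\eta y_1$, with $\|y_2\|_{Y^2}+\|y_1\|_{Y^1}\leq2\|y\|_\eta$. Put $h=L^{-1}y_2+h[y_1-KL^{-1}y_2]$. For small $\eta$,
\[
\|h\|_{L^2}\leq C\|y\|_\eta,\qquad \|(L+\eta K)h-y\|_\eta\leq C\kappa(\eta)\|y\|_\eta\leq\tfrac12\|y\|_\eta .
\]
Iterating on the error gives an exact solution of $(L+\eta K)h=y$ with $\|h\|_{L^2}\leq2C\|y\|_\eta$. We take for $\Phi_\eta y$ the solution of least norm, which is linear in $y$.
\end{proof}

\subsection*{\bf Proof of Theorem \ref{thmres}}

The invariance of $Y^1$ was proved after Lemma \ref{char}. Part (a) follows from Lemma \ref{wp}, since $L$ is bounded into $Y^2$ and $X^3\subset Y^1$.

For (b), put $\eta=\eps^p$, $U_0=\eps V_0$, $U_T=\eps V_T$, $U=\eps V$ and $g=\eps(\bar g+h)$. Then
\[
\partial_tV=AV-\eta G(V)+(\bar g+h)B,\qquad V(0)=V_0 .
\]
Let $w$ be the first component of $V$, and let $N(\eta,V_0,h)=\mathcal NF(w)$. By the implicit function theorem applied to Duhamel's formula, $N$ is of class $C^1$ from a neighborhood of the origin in $\R\times X\times L^2(0,T)$ into $Y^1$. Also, $\partial_hN(0,0,0)=K$. Since $L\bar g=0$,
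\[
V(T)=S(T)V_0+Lh+\eta N(\eta,V_0,h).
\]
So $V(T)=V_T$ whenever $h$ is a fixed point of
\[
\Psi(h)=\Phi_\eta\Bigl[V_T-S(T)V_0-\eta\bigl(N(\eta,V_0,h)-Kh\bigr)\Bigr].
\]

Fix $0<\rho\leq1/2$ such that $\|\partial_hN-K\|\leq1/(2C_0)$ whenever $\eta$, $\|V_0\|_X$ and $\|h\|_{L^2}$ are at most $\rho$. For such $V_0$ and small $\eta$, Proposition \ref{key} and \eqref{norms} show that $\Psi$ is $\frac12$-Lipschitz on the ball $\|h\|_{L^2}\leq\rho$. With $\bar N=N(0,0,0)$, we also have
\[
\|\Psi(0)\|_{L^2}\leq C_0\Bigl(\|V_T\|_\eta+C\|V_0\|_\eta+\|\eta\bar N\|_\eta+\|N(\eta,V_0,0)-\bar N\|_{Y^1}\Bigr).
\]
By \eqref{norms} and \eqref{compact}, there are $\eta_0,r_0>0$ such that $\|V_0\|_X\leq\rho$ and $\|\Psi(0)\|_{L^2}\leq\rho/2$ whenever $\eta\leq\eta_0$ and $\|V_0\|_\eta,\|V_T\|_\eta\leq r_0$. Then $\Psi$ has a fixed point in the ball, and $\|g\|_{L^2}\leq\eps$. The conditions on $V_0$ and $V_T$ hold when $U_0,U_T\in\frac{r_0}2\mathcal B_\eps$. This proves (b). Finally, $\mathcal B_\eps$ is a neighborhood of $0$ in $Y^1$. \hfill$\square$

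\begin{remark}\label{cost}
By (b), a small ball of radius $r$ in $Y^1$ is reached from rest with controls of norm at most $Cr^{1/(p+1)}$. This order is optimal. Suppose that controls of norm at most $\eps\leq\eps_0$ suffice. Let $y_j$ be a multiple of $Q(\cos(2j+1)s)$ with $\|y_j\|_{Y^1}=r$. Then $y_j\to0$ in $X$, and $\partial_x\beta(y_j)$ tends weakly to zero in $L^2(0,2\pi)$ while its norm tends to $r$. By (a), these derivatives lie within $C\eps^{p+1}$ of a compact subset of $L^2(0,2\pi)$. Hence $r\leq C\eps^{p+1}$.
\end{remark}

\section{Nonresonant Speeds and the Minimal Time}

\subsection{\bf Controllability near a Small Constant}

Let $\one=(1,0)\in X$. Each state $\eps\one$ is an equilibrium of \eqref{sys} with $g=0$. The point of the next lemma is that the radius of controllability around it is proportional to $\eps$.

\begin{lemma}\label{constant}
Let $c$ be critical. There is $\kappa>0$ such that, for all small $\eps>0$, any state at distance at most $\kappa\eps$ from $\eps\one$ in $X$ can be steered to any other such state, in a time $T_\eps$ independent of the two states.
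\end{lemma}

\begin{proof}
Put $\eta=\eps^p$. In the variables $y_k=(\jb k^2u_k,\jb kv_k)^t$, $k\neq0$, the system linearized at $\eps\one$ is
\[
\dot y_k=-i\begin{pmatrix}ck+\eta k\jb k^{-2}&-\omega_k\\-\omega_k&ck\end{pmatrix}y_k+\frac g{2\pi}\begin{pmatrix}1\\0\end{pmatrix},\qquad \dot z_0=\frac g{2\pi}.
\]
Its group $S_\eta(t)$ is unitary on $X$. Its frequencies are $0$ and
\[
ck+\frac{\eta k}{2\jb k^2}\pm\omega_k\sqrt{1+\frac{\eta^2}{4\jb k^2}}=\mu_k^\pm+\frac{\eta k}{2(1+k^2)}+O(\eta^2),
\]
uniformly in $k$. The function $k/(1+k^2)$ is injective on $\Z$. So each of the finitely many coincidences in \eqref{freq} splits at first order, and for small $\eta$ the frequencies have a gap $\gamma\eta$, with $\gamma>0$ fixed.

Since $|\omega_k|\geq1/\sqrt2$, the unit eigenvectors are $(1,\mp1)^t/\sqrt2+O(\eta)$, uniformly in $k$. In the eigenbasis, the coefficients of $g$ are therefore bounded above and below. Take $T_\eps=4\pi/(\gamma\eta)$. By (I1) and duality, the linearized system reaches any $y\in X$ from rest in time $T_\eps$, with a control that is linear in $y$ and has norm at most $CT_\eps^{-1/2}\|y\|_X$. By the upper bound in (I1), the corresponding trajectory $W[y]$ satisfies
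\[
\sup_{0\leq t\leq T_\eps}\|W[y](t)\|_X\leq C\|y\|_X,
\]
with $C$ independent of $\eps$.

Write $U=\eps\one+V$ and $G_\eps(V)=G(\eps\one+V)-G'(\eps\one)V$. Then $G_\eps(0)=0$. For $\rho\leq1$, the map $G_\eps$ has Lipschitz constant at most $C\rho\eta$ on the ball $\|V\|_X\leq\rho\eps$. Given endpoints $V_0$ and $V_1$, define
\begin{align*}
\Gamma(V)(t)&=S_\eta(t)V_0-\int_0^tS_\eta(t-t')G_\eps(V(t'))\,dt',\\
\Psi(V)&=\Gamma(V)+W\bigl[V_1-\Gamma(V)(T_\eps)\bigr].
\end{align*}
On the ball of radius $\rho\eps$ in $C([0,T_\eps];X)$, the Lipschitz constant of $\Psi$ is at most $C\rho\eta T_\eps=C'\rho$. Also, $\|\Psi(0)\|\leq C\kappa\eps$. Choose $\rho$ with $C'\rho\leq1/2$, and then $\kappa$ with $C\kappa\leq\rho/2$. The fixed point of $\Psi$ is the required trajectory.
\end{proof}

\begin{lemma}\label{approach}
Let $c$ be critical. For small $\eps>0$, system \eqref{sys} can be steered from rest, in a time depending on $\eps$, to a state $\eps\one+O(\eps^{p+1})$ in $X$.
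\end{lemma}

\begin{proof}
Fix $T>4\pi/c$. If $0$ is a simple frequency, \eqref{range} gives $g_*$ with $Lg_*=\one$. By Lemma \ref{wp}, the control $\eps g_*$ has the required property.

Otherwise $c=1/\jb k$ for some $k\geq1$, and the coordinates of frequency zero are $z_0$, $z_k^-$ and $z_{-k}^-$. In this case we use two equal pushes separated by half a period of a slow rotation, as in posicast control \cite{Smith}. Here the rotation is produced by the nonlinearity.

For $|z|=1$, let $V(z)\in\ker A$ be the state with $z_0=1$, $z_k^-=z$, $z_{-k}^-=\bar z$ and all other coordinates zero. Its first component is $1+\jb k^{-2}\re(ze^{ikx})$. By \eqref{range} there is $g_*$ with $Lg_*=V(1)$. Put $\eps_1=\eps/2$. The control $\eps_1g_*$ leads from rest to $\eps_1V(1)+O(\eps^{p+1})$. We now let the system evolve freely, and restart time at zero.

Let $\Pi$ be the orthogonal projection on $\ker A$, and put
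\[
\Omega=\frac k{2\pi}\int_0^{2\pi}F\bigl(1+\jb k^{-2}\cos x\bigr)\cos x\,dx .
\]
Since $F$ is increasing on $(0,\infty)$, we have $\Omega>0$. By \eqref{modes}, the function $V_1(t)=V(e^{-i\Omega\eps_1^pt})$ solves $\dot V_1=-\eps_1^p\Pi G(V_1)$.

The state $G(V_1)$ is a trigonometric polynomial of degree at most $(p+1)k$. So $V_2=A^{-1}(1-\Pi)G(V_1)\in(\ker A)^\perp$ is well defined and bounded, and $\dot V_2=O(\eps^p)$. Hence $\widetilde U=\eps_1V_1+\eps_1^{p+1}V_2$ satisfies
\[
\partial_t\widetilde U-A\widetilde U+G(\widetilde U)=O(\eps^{2p+1})\quad\text{in }X .
\]
The group $S(t)$ is unitary, and $G$ has Lipschitz constant $O(\eps^p)$ on balls of radius $O(\eps)$. Gronwall's lemma and a continuity argument give $U-\widetilde U=O(\eps^{p+1})$ up to the time $\pi/(\Omega\eps_1^p)$.

At that time $U=\eps_1V(-1)+O(\eps^{p+1})$. We apply the control $\eps_1g_*$ again. By Lemma \ref{wp}, the final state is
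\[
\eps_1\bigl(V(-1)+V(1)\bigr)+O(\eps^{p+1})=\eps\one+O(\eps^{p+1}).\qedhere
\]
\end{proof}

\subsection*{\bf Proof of Theorem \ref{thmcrit}}

Let $c$ be regular and $T>4\pi/c$. The $C^1$ map $(U_0,g)\mapsto(U_0,U(T))$ has a surjective differential at the origin, by Theorem \ref{thmlin}. So its image contains a neighborhood of the origin in $X\times X$.

Let $c$ be critical. Fix $\eps$ so small that the state reached in Lemma \ref{approach} lies in the open ball $\mathcal U$ of center $\eps\one$ and radius $\kappa\eps$. By continuity, the same control steers every sufficiently small $U_0$ into $\mathcal U$.

System \eqref{sys} is invariant under $(U(x,t),g(t))\mapsto(U(-x,-t),-g(-t))$, and $\mathcal U$ is invariant under $x\mapsto-x$. Therefore every sufficiently small $U_T$ is reached, in a fixed time, from some point of $\mathcal U$. By Lemma \ref{constant}, we can steer the first point of $\mathcal U$ to the equilibrium $\eps\one$, wait there as long as we wish, and then go to the second point. \hfill$\square$

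\subsection{\bf Lack of Controllability}

If $T<2\tau$, some oscillators are kicked at most once. We show that this imposes a regularity condition on the final state, for every speed and every control.

\subsection*{\bf Proof of Theorem \ref{thmlack}}

Since the control may vanish on an initial interval, it suffices to consider $\tau<T<2\tau$. Let $U$ be a solution starting from rest. For $s\in\mathcal O=(T-\tau,\tau)$, the only point of $s+\tau\Z$ in $(0,T)$ is $s$. So \eqref{Z} gives
\begin{equation}\label{once}
Z(c(t-s),t)=\frac1c\,1_{\{t>s\}}\,g(s)e^{-i(t-s)}+\widetilde Z(s,t),\qquad \widetilde Z\in C([0,T];H^1(\mathcal O)).
\end{equation}
The first term does not contribute to $\im\bigl(e^{i(T-s)}Z(c(T-s),T)\bigr)$. Hence \eqref{beta}, with $f=F(u)$, holds for $s\in\mathcal O$, whatever the speed.

Differentiate \eqref{beta} in $s$. Using $\partial_x^2F(u)=u^p(u-\re Z)+pu^{p-1}(\partial_xu)^2$ and \eqref{once}, we find that
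\[
\frac d{ds}\Bigl[\beta(U(T))(c(T-s))\Bigr]+\frac{g(s)}2\int_s^Tu(c(t-s),t)^p\sin2(t-s)\,dt\ \in H^1(\mathcal O).
\]
The last integral is a $C^1$ function of $s$ on $\overline{\mathcal O}$.

Suppose now that $U(T)\in X^3$. Then \eqref{once} at $t=T$ shows that $g\in H^1(\mathcal O)$. It follows that $\beta(U(T))\in H^2(cT-2\pi,2\pi)$. Thus any $U_*\in X^3$ with $\beta(U_*)\notin H^2(cT-2\pi,2\pi)$ has the stated property. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{AI}
S. A. Avdonin and S. A. Ivanov, Exponential Riesz bases of subspaces and divided differences, \emph{St. Petersburg Math. J.} \textbf{13} (2002), 339--351.

\bibitem{BKL}
C. Baiocchi, V. Komornik and P. Loreti, Ingham--Beurling type theorems with weakened gap conditions, \emph{Acta Math. Hungar.} \textbf{97} (2002), 55--95.

\bibitem{B}
K. Beauchard, Local controllability of a 1-D Schr\"odinger equation, \emph{J. Math. Pures Appl.} \textbf{84} (2005), 851--956.

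\bibitem{BM}
K. Beauchard and F. Marbach, Unexpected quadratic behaviors for the small-time local null controllability of scalar-input parabolic equations, \emph{J. Math. Pures Appl.} \textbf{136} (2020), 22--91.

\bibitem{CGN}
R. de A. Capistrano-Filho, V. H. Gonzalez Martinez and A. C. do Nascimento, Unique continuation for the periodic Benjamin--Bona--Mahony equation, arXiv:2609.36204 (2026).

\bibitem{CC09}
E. Cerpa and E. Cr\'epeau, Boundary controllability for the nonlinear Korteweg--de Vries equation on any critical domain, \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} \textbf{26} (2009), 457--475.

\bibitem{CC18}
E. Cerpa and E. Cr\'epeau, On the controllability of the improved Boussinesq equation, \emph{SIAM J. Control Optim.} \textbf{56} (2018), 3035--3049.

\bibitem{Ctank}
J.-M. Coron, Local controllability of a 1-D tank containing a fluid modeled by the shallow water equations, \emph{ESAIM Control Optim. Calc. Var.} \textbf{8} (2002), 513--554.

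\bibitem{Cbook}
J.-M. Coron, \emph{Control and Nonlinearity}, Math. Surveys Monogr. 136, Amer. Math. Soc., Providence, 2007.

\bibitem{CoC}
J.-M. Coron and E. Cr\'epeau, Exact boundary controllability of a nonlinear KdV equation with critical lengths, \emph{J. Eur. Math. Soc.} \textbf{6} (2004), 367--398.

\bibitem{GM}
F. A. Gallego and A. M. Montes, The well-posedness and controllability of the generalized symmetric regularized long wave system, arXiv:2205.10244 (2022).

\bibitem{I}
A. E. Ingham, Some trigonometrical inequalities with applications to the theory of series, \emph{Math. Z.} \textbf{41} (1936), 367--379.

\bibitem{KL}
V. Komornik and P. Loreti, \emph{Fourier Series in Control Theory}, Springer, New York, 2005.

\bibitem{Lions}
J.-L. Lions, Pointwise control for distributed systems, in \emph{Control and Estimation in Distributed Parameter Systems} (H. T. Banks, ed.), SIAM, 1992.

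\bibitem{MRR}
P. Martin, L. Rosier and P. Rouchon, Null controllability of the structurally damped wave equation with moving control, \emph{SIAM J. Control Optim.} \textbf{51} (2013), 660--684.

\bibitem{Micu}
S. Micu, On the controllability of the linearized Benjamin--Bona--Mahony equation, \emph{SIAM J. Control Optim.} \textbf{39} (2001), 1677--1696.

\bibitem{R}
L. Rosier, Exact boundary controllability for the Korteweg--de Vries equation on a bounded domain, \emph{ESAIM Control Optim. Calc. Var.} \textbf{2} (1997), 33--55.

\bibitem{RZ}
L. Rosier and B.-Y. Zhang, Unique continuation property and control for the Benjamin--Bona--Mahony equation on a periodic domain, \emph{J. Differential Equations} \textbf{254} (2013), 141--178.

\bibitem{SF}
C. E. Seyler and D. L. Fenstermacher, A symmetric regularized-long-wave equation, \emph{Phys. Fluids} \textbf{27} (1984), 4--7.

\bibitem{Smith}
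O. J. M. Smith, Posicast control of damped oscillatory systems, \emph{Proc. IRE} \textbf{45} (1957), 1249--1255.

\end{thebibliography}

\end{document}
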